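# Distributed regression estimation with censored Gaussian regressors and time-varying correlations: a sumset criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We study distributed linear regression when each entry of a regressor is recorded only if its value lies in a known finite union $S$ of open intervals. The regressors are centered and conditionally Gaussian with unit variances. Their unknown correlation matrices may change with every agent and every record, provided that they are bounded and their network average is uniformly positive definite. We show that the set $|S+S|=\{|x+x'|:x,x'\in S\}$ governs whether logarithmic regret in the complete-data loss is possible. If $|S+S|=[0,\infty)$, two randomized scalar imputation maps turn each incomplete record into an exactly unbiased complete-data gradient. For $N$ jointly connected agents and $M$ regressors, this gives an algorithm with $O(M)$ memory per agent, regret $O((1+M/N)\log T)$ and, for a fixed parameter, mean-square error $O(M/(NT))$, up to lower-order network terms. If $|S+S|$ omits an interval of $[0,\infty)$, no algorithm has logarithmic worst-case regret. The two cases cover almost every choice of endpoints of $S$. In particular, losing all entries below any fixed magnitude costs a constant factor, whereas losing all entries above any fixed magnitude forces regret $T^{1-o(1)}$. The lower bounds allow the regression parameter to vary in time.

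**Keywords** multi-agent systems, time-varying network, non-ignorable missing data, online learning, imputation, wave equation

## 1 Introduction

Distributed estimation allows a network to learn a parameter from local data streams and communication between neighbors [1, 2]. Gradient-type algorithms suit this task because they store and exchange only a vector. They also tolerate switching topologies and regressor statistics that differ between agents or change over time.

This tolerance rests on the fact that every complete record supplies an unbiased gradient. When entries are deleted completely at random, unbiasedness can be restored by reweighting or bias correction [3–5]. The non-ignorable case is harder, since some values may never be seen. Nonparametric identification under self-censoring has been obtained with positivity and completeness conditions [6], and thresholds violate positivity. Unrestricted non-ignorable contamination can require exponentially many samples [7].

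Wang, Lin and Hong [8] studied threshold mechanisms in time-varying networks. They showed that zero imputation preserves the regression parameter for stationary regressors with independent, suitably centered entries, and they analyzed the convergence and regret of a distributed algorithm. In their setting, the loss of small entries and the loss of large entries are handled alike [8, Remark 2]. For correlated entries, zero imputation is biased.

Correlation can be handled when all records share one Gaussian law. Building on [9], Bhattacharyya et al. [10] learn a well-conditioned Gaussian law to accuracy $\varepsilon$ from $\tilde O(M^2/\varepsilon^2)$ i.i.d. self-censored records, whenever each pair of entries is observed with constant probability. Plevrakis [11] treats censored states of a fixed linear system. These methods pool many records to fit one model. They do not apply when each correlation matrix is seen only once.

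The motivation of this paper is to determine which non-ignorable mechanisms still permit complete-data rates in that situation. Let $S$ be the set of values that can be recorded. For conditionally Gaussian regressors with unit variances, under the boundedness and excitation conditions of Assumption 2, the contributions are as follows.

(i) If $|S+S|=[0,\infty)$, we construct two randomized scalar maps $f,g$ of the censored entries such that $\mathbb E f(A)g(A)^{\rm T}=\Sigma$ for every correlation matrix $\Sigma$, in every dimension. The maps depend only on $S$.

(ii) We use these maps in a distributed algorithm with linear memory. It has logarithmic regret and, for a fixed parameter, attains the complete-data rate $M/(NT)$ after a network-dependent transient. The correlations may be chosen adaptively, and every agent's own covariance may be singular.

(iii) We prove a converse for the regret: if $|S+S|$ omits an interval of $[0,\infty)$, logarithmic regret is impossible. For bounded $S$ the regret is almost linear. We also show that unknown variances, unlike unknown correlations, cannot be allowed to drift.

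Several ingredients are classical. We use Bussgang's identity [12], and the aim of linearizing a correlation by randomized maps is familiar from Krivine's work [13]. The connection between Markov kernels and wave equations is discussed in [14]. Our criterion plays the role of the geometric control condition of [15]. The converse begins with a duality argument of the type in [16], and the stochastic gradient analysis follows standard lines [17, 18]. To our knowledge, the sumset criterion and the exact imputation that it provides are new.

Section 2 collects preliminaries, and Section 3 formulates the problem and the algorithm. The main results are in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Gaussian analysis

Throughout, $X$ is standard normal. The symbol $\mathbb E_\rho$ refers to a standard normal pair $(X_1,X_2)$ with correlation $\rho$. If $a,b$ have coefficients $a_n,b_n$ in the orthonormal Hermite basis, Mehler's formula gives

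$$\mathbb E_\rho\,a(X_1)b(X_2)=\sum_{n\ge0}a_nb_n\rho^n. \tag{1}$$

In particular, $\mathbb E_\rho\,a(X_1)X_2=\rho\,\mathbb E[Xa(X)]$. The operator $L=\partial_x^2-x\partial_x$ multiplies the $n$th coefficient by $-n$. Hence, for smooth functions with polynomially bounded derivatives,

$$\mathbb E_\rho\,(La)(X_1)b(X_2)=\mathbb E_\rho\,a(X_1)(Lb)(X_2). \tag{2}$$

For $|\rho|<1$, put

$$u=\frac{x_1+x_2}{\sqrt8},\qquad v=\frac{x_1-x_2}{\sqrt8},\qquad z=\frac{1-\rho}{1+\rho}.$$

The density of $(X_1,X_2)$ is then

$$\phi_\rho=\frac{e^{-u^2-v^2}}{2\pi\sqrt{1-\rho^2}}\,w_z,\qquad w_z=e^{-zu^2-v^2/z}. \tag{3}$$

All the functions $w_z$ solve the same wave equation:

$$Pw_z=0,\qquad P=\partial_u\partial_v-4uv. \tag{4}$$

**Lemma 1.** Let $A\sim N(0,\Sigma)$, where $\Sigma$ has unit diagonal, and let $h_j(X)$ be centered and square integrable. Then

$$\mathbb E\Big(\sum_jc_jh_j(A_j)\Big)^2\le\|\Sigma\|\sum_jc_j^2\,\mathbb Eh_j(X)^2 .$$

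*Proof.* By (1), the left side is $\sum_{n\ge1}t_n^{\rm T}\Sigma^{\circ n}t_n$, where $t_n=(c_jh_{j,n})_j$ and $\circ$ denotes the entrywise product. The Schur product theorem gives $(\|\Sigma\|I-\Sigma)\circ\Sigma^{\circ(n-1)}\succeq0$, that is, $\Sigma^{\circ n}\preceq\|\Sigma\|I$. ∎

### 2.2 Graph theory

At time $k$, the $N$ agents communicate over a directed graph with weight matrix $W(k)=[w_{ij}(k)]$.

**Assumption 1.** The matrices $W(k)$ are deterministic and doubly stochastic. Their diagonal entries and all their nonzero entries are bounded below by a positive constant. For some $\kappa$, the union of any $\kappa$ consecutive graphs is strongly connected.

Let $J=\mathbf 1\mathbf 1^{\rm T}/N$. Under Assumption 1, $W(k+t-1)\cdots W(k)\to J$ as $t\to\infty$, uniformly in $k$ [1, Proposition 1]. We fix an integer $\Gamma\ge1$ such that

$$\|W(k+\Gamma-1)\cdots W(k)-J\|\le1/2\quad\text{for all }k. \tag{5}$$

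## 3 Problem formulation and algorithm

### 3.1 Problem formulation

At time $k$, the complete data of agent $i$ satisfy

$$y_k^i=(A_k^i)^{\rm T}\zeta_k^i+b_k^i,\qquad A_k^i\in\mathbf R^M.$$

Let $S\subset\mathbf R$ be a known nonempty finite union of open intervals, possibly unbounded. The agent receives $y_k^i$ and the vector $\bar A_k^i$, in which every entry of $A_k^i$ outside $S$ is replaced by the symbol $*$.

Let $F_{k-1}$ contain the history before time $k$ and nature's choice of the laws at time $k$, including $\zeta_k^i$. This choice may depend on the history and is hidden from the agents.

**Assumption 2.** Given $F_{k-1}$, the variables $A_k^i,b_k^i$, $i=1,\dots,N$, are independent, and:

(1) $A_k^i\sim N(0,\Sigma_k^i)$, where $\Sigma_k^i$ has unit diagonal and $\|\Sigma_k^i\|\le\Lambda$;

(2) $b_k^i$ has mean zero and $\mathbb E[(y_k^i)^2|F_{k-1}]\le1$;

(3) $N^{-1}\sum_i\Sigma_k^i\succeq\mu I$ for a constant $\mu>0$.

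We measure the quality of an estimate by the complete-data loss

$$\ell_k(\xi)=\frac1{2N}\sum_{i=1}^N\mathbb E\big[(y_k^i-(A_k^i)^{\rm T}\xi)^2\,\big|\,F_{k-1}\big].$$

Agent $i$ forms $\xi_k^i$ before receiving its $k$th record. The cumulative regret is

$$R(T)=\sup_{\xi\in\mathbf R^M}\frac1N\sum_{i=1}^N\sum_{k=1}^T\mathbb E[\ell_k(\xi_k^i)-\ell_k(\xi)]. \tag{6}$$

Each $\ell_k$ is nonnegative and $\mu$-strongly convex, with $\ell_k(0)\le1/2$. Hence the supremum is attained at a point with $\|\xi\|^2\le1/\mu$. We say that the *parameter is fixed* if $\zeta_k^i=\xi^*$ for all $i,k$. In that case $\xi^*$ minimizes every $\ell_k$.

### 3.2 Distributed double imputation algorithm

A function that is constant on $\mathbf R\setminus S$ can be evaluated on a censored entry. We apply such functions to vectors entrywise.

**Definition 1.** An *exact pair* for $S$ is a random pair of functions $(f,g)$ with the following properties.

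(1) Every realization of $f$ and of $g$ is constant on $\mathbf R\setminus S$ and has Gaussian mean zero. For a constant $C_S$, every realization satisfies $|f|\le C_S$ and $\mathbb Eg(X)^2\le C_S^2$.

(2) After averaging also over the pair,

$$\mathbb E[Xf(X)]=1,\qquad \mathbb E_\rho\,f(X_1)g(X_2)=\rho\quad\text{for all }\rho\in[-1,1]. \tag{7}$$

**Algorithm 1** Distributed double imputation algorithm (DDIA)

Set $\xi_1^i=0$. At time $k$, agent $i$ performs:

1. draw a fresh independent copy $(f,g)$ of an exact pair;
2. $d_k^i=f(\bar A_k^i)\,\big(g(\bar A_k^i)^{\rm T}\xi_k^i-y_k^i\big)$;
3. $\xi_{k+1}^i=\sum_jw_{ij}(k)\xi_k^j-\iota_kd_k^i$.

The step-size is

$$\iota_k=\frac4{\mu(k+k_0)},\qquad k_0=\big\lceil C_0(M/N+\Gamma\sqrt M)\big\rceil, \tag{8}$$

where $C_0$ is sufficiently large in terms of $C_S,\mu,\Lambda$. An agent stores $O(M)$ numbers and evaluates a scalar map $2M$ times per record. No covariance is estimated.

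**Remark 1.** Two different maps are necessary. If $f=g$, then (1) and (7) force every realization of $f$ to be linear almost everywhere. If $\mathbf R\setminus S$ has positive measure, it must then vanish, contradicting (7).

**Remark 2.** DDIA ignores values outside $S$. Its guarantees therefore hold for any deletion rule, even an unknown one, that never deletes a value in $S$.

## 4 Main results of DDIA

We first construct exact pairs, and then analyze convergence and online performance. The remaining proofs are in the appendices.

### 4.1 Existence of exact pairs

Our criterion is

$$|S+S|=[0,\infty). \tag{9}$$

It implies that $S$ is unbounded. After a reflection if necessary, we assume in this subsection that $S\supset(R,\infty)$ for some $R>0$.

The next lemma moves a statistic into the observable region without changing its expectation at any correlation.

**Lemma 2.** Under (9), for every $K_0\in C_c^\infty(\mathbf R^2)$ there is $K\in C_c^\infty(S\times S)$ such that $\mathbb E_\rho K=\mathbb E_\rho K_0$ for all $\rho\in[-1,1]$.

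*Proof.* Regard $\mathcal D=S^2\cup(-S)^2$ as an open set in the $(u,v)$ plane. By (9), it meets every line $u={\rm const}$. It also contains the part of any strip $|v|\le B$ on which $|u|$ is sufficiently large.

By compactness, $\mathbf R$ is covered by finitely many open intervals $I_l$ for which there are bounded open intervals $J_l$ with $I_l\times J_l\subset\mathcal D$. Take a smooth partition of unity $\alpha_l$ subordinate to the $I_l$, and functions $\omega_l\in C_c^\infty(J_l)$ of integral one. Then $\omega(u,v)=\sum_l\alpha_l(u)\omega_l(v)$ is supported in $\mathcal D$ and satisfies $\int\omega(u,v)\,dv=1$ for every $u$.

Put $q=K_0e^{-u^2-v^2}$. Choose $B$ such that $q$ is supported in $(-B,B)^2$ and every $J_l\subset(-B,B)$. Consider the evolution equation

$$\partial_u\Psi(u,v)=\int_{-\infty}^v\big[q(u,t)+4ut\,\Psi(u,t)-H(u)\omega(u,t)\big]dt,\qquad \Psi(-B,\cdot)=0, \tag{10}$$

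where

$$H(u)=\int_{\mathbf R}\big[q(u,t)+4ut\,\Psi(u,t)\big]dt .$$

Let $E_m$ be the Banach space of $C^m$ functions on $\mathbf R$ supported in $[-B,B]$. If $\Psi(u,\cdot)\in E_m$, the integrand in (10) belongs to $E_m$ and has integral zero. Its primitive therefore belongs to $E_m$.

Thus (10) is an inhomogeneous linear differential equation in $E_m$, whose coefficient is a bounded operator depending smoothly on $u$. It has a unique global solution. Since $m$ is arbitrary, $\Psi$ is smooth. It vanishes for $u\le-B$ and for $|v|\ge B$. Differentiating (10) in $v$ gives $P\Psi=q-H\omega$.

Choose $B'>B$ with $\{u\ge B',|v|\le B\}\subset\mathcal D$. Let $\chi(u)$ be smooth, equal to one for $u\le B'$ and to zero for $u\ge B'+1$. Then

$$q_1:=q-P(\chi\Psi)=\chi H\omega-\chi'\,\partial_v\Psi\in C_c^\infty(\mathcal D).$$

As $\chi\Psi$ has compact support, integration by parts and (4) give $\iint(q-q_1)w_z=0$ for every $z>0$. By (3), $K_1=q_1e^{u^2+v^2}$ has the same expectations as $K_0$ for $|\rho|<1$. Continuity extends this to $\rho=\pm1$.

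Finally, split $K_1$ smoothly into parts compactly supported in $S^2$ and in $(-S)^2$. Reflect the second part through the origin, which preserves its expectations. The sum of the two resulting parts is $K$. ∎

**Theorem 1.** Under (9), an exact pair for $S$ exists. Its realizations can be chosen uniformly Lipschitz.

*Proof.* We first find deterministic maps whose error is the expectation of a compactly supported kernel.

The equation $(L+1)s=0$ has the odd solution $x$ and a nonzero even solution $e$. These are linearly independent on every interval. We can therefore choose $f_0\in C_c^\infty((R,\infty))$ with

$$\mathbb E[Xf_0(X)]=1,\qquad \mathbb E[e(X)f_0(X)]=0.$$

Write $f_{\rm e},f_{\rm o}$ for its even and odd parts. Solve $(L+1)\psi=f_{\rm e}$ with $\psi=0$ near $-\infty$. If $\phi$ is the standard normal density, then

$$\big(\phi\,(\psi's-\psi s')\big)'=\phi\,sf_{\rm e}\qquad\text{for }s=x\text{ and }s=e.$$

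Both right sides have integral zero. Hence $\psi$ also vanishes near $+\infty$, so $\psi\in C_c^\infty$.

Let $g_0$ be smooth, equal to zero on $(-\infty,R+1]$ and to $2x$ on $[R+2,\infty)$. For large $|x|$, its odd and even parts are $g_{\rm o}=x$ and $g_{\rm e}=|x|$. Thus $g_{\rm o}-x$ and $(L+1)g_{\rm e}$ have compact support. By (1) and (2),

$$\mathbb E_\rho\,f_0(X_1)g_0(X_2)=\rho-\mathbb E_\rho K_0,$$

where

$$K_0=-f_{\rm o}(x_1)\big(g_{\rm o}(x_2)-x_2\big)-\psi(x_1)\big((L+1)g_{\rm e}\big)(x_2).$$

Let $K$ be the kernel given by Lemma 2. Choose $\eta\in C_c^\infty(S)$ equal to one on both coordinate projections of the support of $K$. Expanding $K$ in a Fourier series on a large square gives

$$K(x_1,x_2)=\sum_{n\in\mathbf Z^2}c_n\,(\eta a_n)(x_1)\,(\eta b_n)(x_2).$$

Here $a_n,b_n$ are sines or cosines of frequency $O(|n|)$, and $c_n$ decreases faster than every power of $|n|$.

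Draw $n$ with probability $p_n\propto(1+|n|)^{-3}$, draw an independent fair sign $\sigma$, and set

$$f=f_0+\sigma\sqrt{|c_n|/p_n}\;\eta a_n,\qquad g=g_0+\sigma\,{\rm sgn}(c_n)\sqrt{|c_n|/p_n}\;\eta b_n .$$

Both maps vanish outside $S$. Their random parts are uniformly bounded and uniformly Lipschitz. The average of $f$ is $f_0$, and the average of $f(x_1)g(x_2)$ is $f_0(x_1)g_0(x_2)+K(x_1,x_2)$. Therefore (7) holds.

It remains to subtract from each realization its Gaussian mean. This leaves the first identity in (7) unchanged. It changes the left side of the second by its value at $\rho=0$, which is zero. ∎

### 4.2 Convergence analysis of DDIA

In the upper bounds, $C$ denotes constants depending only on $C_S,\mu,\Lambda$, unless stated otherwise. In particular, they do not depend on $M$, $N$ or $\Gamma$.

**Lemma 3.** Under Assumption 2, the following hold with $\epsilon=0$:

$$\big\|\mathbb E[d_k^i|F_{k-1}]-\Sigma_k^i(\xi_k^i-\zeta_k^i)\big\|\le\epsilon(1+\|\xi_k^i\|),\qquad \mathbb E[\|d_k^i\|^2|F_{k-1}]\le CM(1+\|\xi_k^i\|^2). \tag{11}$$

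*Proof.* Condition on $F_{k-1}$ and omit indices. Applying (7) entrywise, with $\rho=1$ on the diagonal, gives $\mathbb Ef(A)g(A)^{\rm T}=\Sigma$. By (1) and (7), also $\mathbb Ef(A)A^{\rm T}=\Sigma$. This proves the first claim. The second follows from $\|f(A)\|^2\le MC_S^2$ and from $\mathbb E(g(A)^{\rm T}\xi)^2\le\Lambda C_S^2\|\xi\|^2$, which is Lemma 1. ∎

We keep $\epsilon$ in the analysis for use in Corollary 1. Write

$$n=k+k_0,\qquad \bar\xi_k=\frac1N\sum_i\xi_k^i,\qquad D_k^2=\frac1N\sum_i\mathbb E\|\xi_k^i-\bar\xi_k\|^2,\qquad \beta_n=\frac M{Nn}+\frac{\Gamma^2M}{n^2}+\epsilon^2 .$$

The next lemma is proved in Appendix A.

**Lemma 4.** Suppose that Assumptions 1–2 and (11) hold, with $\epsilon$ below a sufficiently small constant. The unit diagonal is not needed here. Then $\mathbb E\|\bar\xi_k\|^2\le C$ and $D_k^2\le C\Gamma^2M/n^2$. Moreover, for every fixed $\xi$, the sequence $a_k=\mathbb E\|\bar\xi_k-\xi\|^2$ satisfies

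$$a_{k+1}\le\Big(1-\frac2n\Big)a_k-2\iota_k\mathbb E[\ell_k(\bar\xi_k)-\ell_k(\xi)]+2\iota_k^2\mathbb E\|\nabla\ell_k(\bar\xi_k)\|^2+\frac{C\beta_n}n. \tag{12}$$

**Theorem 2.** Suppose that Assumptions 1–2 hold, that $S$ has an exact pair, and that the parameter is fixed. Then DDIA satisfies

$$\frac1N\sum_{i=1}^N\mathbb E\|\xi_{T+1}^i-\xi^*\|^2\le C\Big(\frac M{NT}+\frac{\Gamma^2M}{T^2}\Big). \tag{13}$$

*Proof.* Put $\xi=\xi^*$ in (12), and let $\Delta=\ell_k(\bar\xi_k)-\ell_k(\xi^*)$. We have $\|\nabla\ell_k(\bar\xi_k)\|^2\le2\Lambda\Delta$ and $\Delta\ge\mu\|\bar\xi_k-\xi^*\|^2/2$. For large $C_0$, $4\Lambda\iota_k\le1$, and therefore

$$a_{k+1}\le(1-4/n)a_k+C\beta_n/n .$$

Now $\beta_{n+1}\ge(1-2/n)\beta_n$, and $a_1\le1/\mu\le C\beta_{k_0+1}$ by (8). Induction gives $a_k\le C\beta_n$, with a larger constant. Adding $D_k^2$ and setting $\epsilon=0$ proves (13). ∎

For $T\ge N\Gamma^2$ and $NT\ge M$, the bound (13) has the classical minimax order of centralized regression with complete data and constant noise variance. It does not rely on the occurrence of any complete record.

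The variances need not be known if they do not change. We state this for the main mechanism of [8]. The proof is in Appendix B.

**Corollary 1.** Let $S=\{|x|>\theta\}$ with $\theta>0$. In Theorem 2, replace the unit diagonal by unknown time-invariant variances in $[s_0^2,\Lambda]$, where $s_0>0$ is known. A two-stage version of DDIA, using $2T$ records and $O(M)$ memory per agent, satisfies (13) with the additional term $C\log(2MN)/T$. Here $C$ depends only on $\theta,s_0,\mu,\Lambda$.

### 4.3 Online analysis of DDIA

We now allow the parameters $\zeta_k^i$ to vary as well.

**Theorem 3.** If Assumptions 1–2 hold and $S$ has an exact pair, then DDIA satisfies

$$R(T)\le C\Big[\Big(1+\frac MN\Big)\log(T+1)+\Gamma\sqrt M\Big].$$

*Proof.* Let $\xi$ attain the supremum in (6). Assumption 2 gives $\|\Sigma_k^i\zeta_k^i\|^2\le\Lambda$, so $\mathbb E\|\nabla\ell_k(\bar\xi_k)\|^2\le C$ by Lemma 4. Dividing (12) by $2\iota_k$ yields

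$$\mathbb E[\ell_k(\bar\xi_k)-\ell_k(\xi)]\le\frac\mu8\big[(n-2)a_k-(n-1)a_{k+1}\big]+C\Big(\frac{1+M/N}n+\frac{\Gamma^2M}{n^2}\Big).$$

Since $\ell_k$ is quadratic, $N^{-1}\sum_i\mathbb E[\ell_k(\xi_k^i)-\ell_k(\bar\xi_k)]\le\Lambda D_k^2/2$. Sum over $k$. The telescoping terms contribute at most $k_0/8$, and $\sum_{n>k_0}\Gamma^2M/n^2\le\Gamma\sqrt M$. The claim follows from (8). ∎

For the converse, let $R^*(T)$ be the minimax regret over all algorithms and all data satisfying Assumption 2 with $N=1$, $M=2$, $\mu=1/2$ and $\Lambda=3/2$. Memory and computation are unrestricted, and the algorithm may know $T$. The following theorem is proved in Appendix C.

**Theorem 4.** If $|S+S|$ omits a nonempty open interval of $[0,\infty)$, then $R^*(T)/\log T\to\infty$.

**Remark 3.** Theorems 1, 3 and 4 leave undecided only those $S$ for which $|S+S|$ omits a nonempty finite set. This requires a nontrivial integer linear relation among the endpoints of $S$. For every other $S$, logarithmic regret is attainable if and only if (9) holds.

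The last theorem, proved in Appendix D, gives quantitative lower bounds. Its second part shows that the assumption on the variances cannot simply be dropped.

**Theorem 5.** The following hold for all large $T$.

(a) If $S$ is bounded, then $R^*(T)\ge T^{1-C/\log\log T}$, where $C$ depends only on $S$.

(b) Let $S=\{|x|>\theta\}$ with $\theta>0$, and let $N=M=1$. If the unit variance is replaced by an unknown time-varying variance in $[1,2]$, the minimax regret is at least $\exp(c\sqrt{\log T})$, where $c>0$ depends only on $\theta$.

## 5 Examples

The following examples are analytical.

**Example 1 (dead zone).** Let $S=\{|x|>\theta\}$ with $\theta>0$. Then (9) holds for every threshold. By Remark 2, sensors may have different unknown thresholds, provided that $\theta$ bounds them all.

To compare with zero imputation, let $m(x)=x\mathbb I(|x|>\theta)$, $\tau=\mathbb Em(X)^2$ and $\gamma(\rho)=\mathbb E_\rho m(X_1)m(X_2)$. Take $M=2$, a constant correlation $\rho\in(0,1)$, and a nonzero $\xi^*$ proportional to $(1,1)$. The zero-imputed normal equations have the solution

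$$\frac{\tau(1+\rho)}{\tau+\gamma(\rho)}\,\xi^* .$$

Since $m$ is odd and nonlinear, (1) gives $\gamma(\rho)<\tau\rho$. This solution is therefore biased, while DDIA converges to $\xi^*$.

**Example 2 (loss of large entries).** Let $S=(-\theta,\theta)$. Theorem 5(a) applies however rarely the threshold is exceeded. Thus the two mechanisms of [8] have regrets $O(\log T)$ and $T^{1-o(1)}$ in our model. The fraction of missing entries does not determine the order of the regret.

**Example 3 (detection limit).** Let $S=(\theta,\infty)$. If $\theta>0$, Theorem 4 applies. If $\theta\le0$, take

$$f(x)=\sqrt{\pi/2}\,\big(2\mathbb I(x>0)-1\big),\qquad g(x)=x+|x|-\sqrt{2/\pi}.$$

Since $f$ is odd almost everywhere and $g-x$ is even, this is an exact pair. It also settles the boundary case $\theta=0$. Logarithmic regret is therefore attainable exactly when the detection limit is at or below the mean.

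## 6 Conclusion

For conditionally Gaussian regressors with unit variances and time-varying correlations, the sums of observable values determine whether logarithmic regret is possible, apart from the boundary cases in Remark 3. When these sums cover every magnitude, two imputations of each record remove the bias exactly, and a distributed algorithm with linear memory attains complete-data rates.

We have not optimized $C_S$, which may be very large for a wide dead zone. Our lower bounds use a time-varying regression parameter. When the parameter is fixed and the criterion fails, the optimal dependence on $M$ remains open.

## Appendix A Proof of Lemma 4

We prove by induction that $\mathbb E\|\bar\xi_t\|^2\le2/\mu+1$ and $D_t\le1$. Assume this for $t\le k$. Constants in this appendix do not depend on $C_0$.

By (11), $N^{-1}\sum_i\mathbb E\|d_t^i\|^2\le CM$ for $t\le k$. By (5), a product of $m$ consecutive matrices $W(t)-J$ has norm at most $2^{-\lfloor m/\Gamma\rfloor}$. Since $k_0\ge\Gamma$, we have $\iota_{k-m}\le(1+m/\Gamma)\iota_k$. Unrolling the deviations from the average and using Minkowski's inequality gives

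$$D_{k+1}\le C\sqrt M\,\iota_k\sum_{m\ge0}2^{-\lfloor m/\Gamma\rfloor}(1+m/\Gamma)\le\frac{C\Gamma\sqrt M}{n+1}. \tag{A1}$$

The same argument bounds $D_k$.

Let $\bar d_k=N^{-1}\sum_id_k^i$, so that $\bar\xi_{k+1}=\bar\xi_k-\iota_k\bar d_k$. By (11),

$$\mathbb E[\bar d_k|F_{k-1}]=\nabla\ell_k(\bar\xi_k)+e_k,\qquad \mathbb E\|e_k\|^2\le C(D_k^2+\epsilon^2).$$

Conditional independence across agents gives

$$\mathbb E\|\bar d_k\|^2\le2\mathbb E\|\nabla\ell_k(\bar\xi_k)\|^2+2\mathbb E\|e_k\|^2+CM/N .$$

By strong convexity and Young's inequality,

$$\langle\nabla\ell_k(\bar\xi_k)+e_k,\bar\xi_k-\xi\rangle\ge\ell_k(\bar\xi_k)-\ell_k(\xi)+\frac\mu4\|\bar\xi_k-\xi\|^2-\frac{\|e_k\|^2}\mu .$$

Expanding $\|\bar\xi_{k+1}-\xi\|^2$ now proves (12).

To close the induction, take $\xi=0$ in (12). We have $\ell_k(\bar\xi_k)-\ell_k(0)\ge-1/2$. The induction hypothesis and $\|\Sigma_k^i\zeta_k^i\|^2\le\Lambda$ give $\mathbb E\|\nabla\ell_k(\bar\xi_k)\|^2\le C$. Hence

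$$a_{k+1}\le\Big(1-\frac2n\Big)a_k+\frac2n\Big(\frac2\mu+\frac Cn+C\beta_n\Big).$$

For large $C_0$ and small $\epsilon$, the last bracket is at most $2/\mu+1$, and (A1) is at most one. ∎

## Appendix B Proof of Corollary 1

An entry with standard deviation $s$ is recorded with conditional probability $\mathbb P(|X|>\theta/s)$. This function of $s\in[s_0,\sqrt\Lambda]$ has a Lipschitz inverse. Using its first $T$ records, each agent clips the observed frequency of each entry to the range of this function and inverts it, obtaining $\hat s$.

Let $\delta$ be the largest of the $MN$ errors $|\hat s-s|$. The Azuma–Hoeffding inequality and a union bound give $\mathbb E\delta^2\le C\log(2MN)/T$.

Take the pair of Theorem 1 for $\{|x|>\theta/s_0\}$, and replace $f,g$ by their odd parts. By (1), the pair remains exact. In the second stage, run DDIA with the maps $\hat sf(x/\hat s)$ and $\hat sg(x/\hat s)$ for each entry. They vanish on $[-\theta,\theta]$ and, being odd, are centered at every variance.

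Condition on the first stage. Lemma 1, applied after standardization, gives the second bound in (11). If $\hat s=s$ for all entries, the first bound holds with $\epsilon=0$. Since $f,g$ are odd and uniformly Lipschitz, replacing $s$ by $\hat s$ changes either map by at most $C\delta|x|$. Lemma 1 and the Cauchy–Schwarz inequality then give the first bound in (11) with $\epsilon=C\delta$.

Project the final estimates onto the ball of radius $\mu^{-1/2}$, which contains $\xi^*$. If $C\delta$ is small enough for Lemma 4, the proof of Theorem 2 gives (13) with the additional term $C\delta^2$. Otherwise the squared error is at most $4/\mu\le C\delta^2$. Taking expectations completes the proof. ∎

## Appendix C Proof of Theorem 4

**Reduction to a mixture problem.** Let $Q$ be a probability law on $[-1/2,1/2]$ with mean $m$. At every time, nature independently tosses a fair coin.

- On heads, the two regressors are independent and $y$ equals the first one.
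- On tails, their correlation is drawn from $Q$ and $y=0$.

The averaged loss has a Hessian with unit diagonal and off-diagonal entry $m/2$. The coordinates of its minimizer $\xi^Q$ sum to $1/(2+m)$. Clipping and inverting this relation turns $\xi_k$ into an estimate $\hat m_k$ with $|\hat m_k-m|\le C\|\xi_k-\xi^Q\|$. Since $\xi_k$ is independent of nature's choice at time $k$,

$$R(T)\ge c\sum_{k=1}^T\mathbb E(\hat m_k-m)^2. \tag{C1}$$

Let $\mathbb P_Q$ be the law of the censored pair $(\bar X_1,\bar X_2)$ when $\rho\sim Q$. The data determining $\hat m_k$ can be simulated from $k$ independent observations of $\mathbb P_Q$.

**Logarithmic regret implies an unbiased statistic.** Let $Q_0$ be uniform on $[-1/2,0]$. Take a function $h$ with $|h|\le1/2$ and $\int h\,dQ_0=0$, and put $Q_t=(1+th)Q_0$ for $|t|\le1$. Then $\mathbb P_{Q_t}=(1+ts_h)\mathbb P_{Q_0}$, where $s_h$ is the conditional expectation of $h(\rho)$ given the censored pair under $Q_0$. The Fisher information is at most $2\|s_h\|^2$, with the norm taken in $L^2(\mathbb P_{Q_0})$. The mean of $Q_t$ is affine in $t$, with slope $\lambda_h=\int\rho h\,dQ_0$.

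The van Trees inequality [19], with prior density $\cos^2(\pi t/2)$, bounds the Bayes risk of $\hat m_k$ below by $\lambda_h^2/(2k\|s_h\|^2+\pi^2)$. Suppose that $\liminf R^*(T)/\log T<\infty$. Summing in (C1) gives $|\lambda_h|\le C\|s_h\|$, with $C$ independent of $h$. By scaling, this holds for all bounded $h$ of mean zero.

The Riesz representation theorem now gives $K\in L^2(\mathbb P_{Q_0})$ with $\langle K,s_h\rangle=\lambda_h$ for all such $h$. Equivalently, for a constant $c_0$,

$$\mathbb E_\rho|K|<\infty,\qquad \mathbb E_\rho K=\rho+c_0\quad\text{for almost every }\rho\in[-1/2,0]. \tag{C2}$$

The set $S$ cannot contain both tails, since then $S+S=\mathbf R$. After reflection, assume $S\subset(-R,\infty)$ with $R>0$. For $\rho\in[-1/2,0]$, the probability that $X_2\notin S$ given $X_1=x$ is bounded below uniformly over $x\in S$. Hence $K(\bar X_1,*)$ is integrable, and likewise $K(*,\bar X_2)$. Their expectations do not depend on $\rho$. We may therefore replace $K$ by

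$$K(\bar x_1,\bar x_2)-K(\bar x_1,*)-K(*,\bar x_2)+K(*,*)$$

and change $c_0$. Thus (C2) holds with $K$ vanishing outside $S^2$.

**No such statistic exists.** Put $U=u^2$, $V=v^2$ and $q=Ke^{-U-V}/(2\pi)$. By (3), (C2) becomes

$$\int_{S^2}q\,e^{-zU-V/z}\,dx=\frac{2\sqrt z}{1+z}\Big(\frac{1-z}{1+z}+c_0\Big) \tag{C3}$$

for almost every $z\in[1,3]$.

Fix $z_0\in(1,2)$ at which the integral converges absolutely. On $S^2$ we have $|v|\le|u|+R$, so $V\le z_0^2U+C$. For real $z>z_0$,

$$zU+V/z-(z_0U+V/z_0)\ge\frac{(z-z_0)^2}{z}\,U-C .$$

The integral is therefore holomorphic near every real $z>z_0$. Hence (C3) holds on all of $(z_0,\infty)$.

Introduce the entire function

$$\mathcal B(V,t)=\sum_{n\ge1}\frac{(-V)^nt^{n-1}}{n!\,(n-1)!}.$$

Termwise integration gives

$$e^{-V/z}=1+\int_0^\infty e^{-zt}\mathcal B(V,t)\,dt,\qquad \int_0^\infty e^{-zt}|\mathcal B(V,t)|\,dt\le e^{V/z}.$$

For large $z$, Fubini's theorem shows that the left side of (C3) is the Laplace transform of $\nu+r(t)dt$. Here $\nu$ is the image of $q\,dx$ under $U$, and

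$$r(t)=\int_{S^2\cap\{U<t\}}q\,\mathcal B(V,t-U)\,dx .$$

By hypothesis, $U$ omits an interval $(t_1,t_2)\subset(0,\infty)$ on $S^2$. On this interval $\nu$ vanishes, and the domain of integration defining $r$ is the fixed bounded set $S^2\cap\{U\le t_1\}$. Thus $r$ agrees there with an entire function $r_1$.

For $z>1$, the right side of (C3) has an expansion $\sum_{n\ge0}\alpha_nz^{-n-1/2}$, where $\alpha_n=O(n+1)$ and not all $\alpha_n$ vanish. Inverting term by term, it is the Laplace transform of $t^{-1/2}G(t)$ for a nonzero entire function $G$.

Uniqueness of Laplace transforms gives $G(t)=\sqrt t\,r_1(t)$ on $(t_1,t_2)$. Hence $G^2=t\,r_1^2$ on the whole complex plane. At the origin, the left side vanishes to even order and the right side to odd order, which is a contradiction. ∎

## Appendix D Proof of Theorem 5

We use Le Cam's two-point bound. If two laws have total variation distance at most $1/2$ and their targets differ by $\Delta$, the average of the two mean-square errors of any estimator is at least $\Delta^2/8$.

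**(a)** For $\rho>0$, put $t=1/(1-\rho^2)$. Then $\phi_\rho(x)-\phi_{-\rho}(x)=\rho\sqrt t\,H_x(t)$, where

$$H_x(t)=\frac t\pi\,e^{-t(x_1^2+x_2^2)/2}\,\frac{\sinh\big(x_1x_2\sqrt{t^2-t}\big)}{\sqrt{t^2-t}} .$$

This function is entire, and $|H_x(t)|\le Ce^{C|t|}$ uniformly over the bounded set $S^2$. Cauchy's estimate on circles of radius $n$ gives $|H_x^{(n)}|\le C^n$ on $[1,2]$.

Let $t_j=9/8+j/(5n)$ for $0\le j\le n$, and let $\rho_j\in[1/3,1/2]$ be the corresponding correlations. The signed measure

$$\nu=\sum_{j=0}^n\frac{(-1)^j\binom nj}{2^{n+3}\rho_j\sqrt{t_j}}\,(\delta_{\rho_j}-\delta_{-\rho_j})$$

has total mass zero, and its positive part has mass less than one. Hence $\nu=Q_+-Q_-$ for two probability laws on $[-1/2,1/2]$.

An $n$th finite difference with step $h$ equals $h^n$ times the $n$th derivative at an intermediate point. Apply this to $t^{-1/2}$ and to $H_x$, using $|(t^{-1/2})^{(n)}|\ge n!\,2^{-2n-1}$ on $[1,2]$. We obtain

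$$\Big|\int\rho\,d\nu\Big|\ge e^{-Cn},\qquad \sup_{x\in S^2}\Big|\int\phi_\rho(x)\,d\nu\Big|\le(C/n)^n .$$

The two uncensored mixtures have the same marginals. The difference of their censored laws on each pattern containing $*$ is therefore, up to sign, an integral of their difference on $S^2$. Thus the total variation distance between $\mathbb P_{Q_+}$ and $\mathbb P_{Q_-}$ is at most $(C/n)^n$, after enlarging $C$.

Take $n=\lceil2\log T/\log\log T\rceil$. The distance between the $T$-fold product laws then tends to zero. The two-point bound and (C1) give $R^*(T)\ge cTe^{-2Cn}$, which proves (a).

**(b)** Use the coin of Appendix C. On heads, let $A\sim N(0,1)$ and $y=A$. On tails, draw the variance of $A$ from a law $Q$ on $[1,2]$ with mean $m$, and let $y=0$. The minimizer of the averaged loss is $1/(1+m)$, so (C1) holds again.

Let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$, let $\lambda=\sqrt{3/2}$, and define

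$$h_0(x)=e^{-x^2/4}\,\mathsf T_n\big(e^{(\theta^2-x^2)/(12n)}\big),\qquad h(x)=h_0(x)-\lambda h_0(\lambda x).$$

The absolute values of the coefficients of $\mathsf T_n$ sum to at most $3^n$. Hence $h$ is a mixture of centered Gaussian densities with variances in $[1,2]$, under a signed measure $\nu$ of total variation $\|\nu\|\le C^n$. Since $\int h=0$, the measure $\nu$ has total mass zero.

For $|x|\ge\theta$, we have $|h_0|\le e^{-x^2/4}$ and $|h|\le3e^{-x^2/4}$. For $|x|<\theta$, we have $h_0>0$. For $|x|\le\theta/2$, the argument of $\mathsf T_n$ is at least $1+\theta^2/(16n)$, so $h_0\ge ce^{c\sqrt n}$. Consequently, for large $n$,

$$\int x^2h\,dx=\frac13\int x^2h_0\,dx\ge ce^{c\sqrt n}.$$

Let $\epsilon=c_1/\sqrt T$ and $n=\lfloor c_1\log T\rfloor$, with $c_1>0$ sufficiently small. Then $2\epsilon\|\nu\|\le1$, so

$$Q_\pm=\frac12\delta_2+\frac{|\nu|}{2\|\nu\|}\pm\epsilon\nu$$

are probability laws.

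Both resulting censored laws dominate half of the censored $N(0,2)$ law. Their densities on $S$ differ by at most $6\epsilon e^{-x^2/4}$, and their masses at $*$ differ by at most $C\epsilon$. Their $\chi^2$ divergence is therefore at most $C\epsilon^2$. For small $c_1$, the $T$-fold product laws have total variation distance at most $1/2$.

The means of $Q_\pm$ differ by at least $2c\epsilon e^{c\sqrt n}$. The two-point bound and (C1) give regret at least $c'T\epsilon^2e^{2c\sqrt n}$, which proves (b). ∎
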